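\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Prec}{\boldsymbol{\mathcal{M}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\PMP}{\Prec^{-\frac12}\M\Prec^{-\frac12}}
\newcommand{\Ndof}{N_{\mathrm{dof}}}
\newcommand{\Npatch}{N_{\mathrm{patch}}}
\newcommand{\Nbad}{N_{\mathrm{bad}}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Asymptotically exact preconditioning of the isogeometric mass matrix on singular and multipatch geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

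\begin{abstract}
We consider linear systems with the isogeometric mass matrix on conforming multipatch domains in two and three dimensions, with quasi-uniform knots. The patches are spline or NURBS patches whose Jacobian may vanish to any order, on any set of measure zero. For a prescribed $\delta\in(0,1]$ we construct a preconditioner with condition number at most $1+\delta$, and we bound the cost of applying it after a setup that is performed once. Let $p$ be the degree, $m$ the number of B-splines per direction, $\Ndof$ the number of unknowns, and fix $\alpha\in(0,1)$. In two dimensions we obtain the condition number bound $1+m^{-\alpha}$ with $O(p\Ndof)$ operations, uniformly in $p$. In three dimensions we obtain the bound $1+(p/m)^{\alpha/2}$, with $O(p\Ndof)$ operations if $p\le m^\beta$ for a fixed $\beta<1$, and with an additional factor polylogarithmic in $p$ otherwise. For polynomial patches all constants are independent of the control points.
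\end{abstract}

\section{Introduction}

In isogeometric analysis \cite{HCB}, the unknown of a differential problem is sought in a spline space that is mapped to the physical domain by a parametrization coming from computer aided design. Such a domain usually consists of several patches, and singular parametrizations are common. Discs, spheres, triangles and cones are routinely described by maps whose Jacobian vanishes somewhere.

Here we study the Galerkin mass matrix $\M$ of these spaces. A system with $\M$ has to be solved at every step of an explicit time integrator and for every $L^2$-projection, so the main concern is the cost of one solve among many. The benchmark is the unit cube. There $\M$ is a Kronecker product of banded matrices, and a solve takes $O(p\Ndof)$ floating point operations (FLOPs), where $p$ is the degree and $\Ndof$ the number of unknowns. One would like to know whether the geometry can make the problem harder than this.

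Preconditioners that adapt the Kronecker solver to a curved patch were given by Gao and Calo \cite{GC} and by Loli, Sangalli and Tani \cite{LST}; see also \cite{VSB}. The preconditioner of \cite{LST}, which is our starting point, is a diagonal scaling of the parametric mass matrix. It costs $O(p\Ndof)$ FLOPs and is \emph{asymptotically exact}: the condition number tends to $1$ under mesh refinement. This is proved for fixed $p$, on one patch with positive Jacobian. In the experiments of \cite{LST} each of these three restrictions is visible. The condition number grows with $p$. On singular patches it is small but does not tend to $1$. On multipatch domains, where an Additive Schwarz method is used, it lies between about $14$ and $72$. The Schwarz approach has been extended to $1$-forms on non-singular patches in \cite{KLSTV}.

Another option is the weight-adjusted inverse of Chan and Evans \cite{CE}. Owezarek and Barham \cite{OB} recently bounded its condition number by $(\omega_{\min}+\omega_{\max})^2/(4\omega_{\min}\omega_{\max})$, where $\omega$ is the Jacobian. They also proved the bound $1+O(h^2)$, where $h$ is the mesh size, for fixed degree on one patch with a positive Lipschitz Jacobian. Both estimates degenerate as $\omega_{\min}\to0$.

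We show that asymptotic exactness requires neither a fixed degree, nor a single patch, nor a positive Jacobian. Consider a conforming spline or NURBS multipatch domain of dimension $d\in\{2,3\}$, whose Jacobian is nonzero almost everywhere. Let each patch have $m$ B-splines per direction, with knots that are quasi-uniform in the sense of Assumption~\ref{ass:knots}. For every $\delta\in(0,1]$ we construct a preconditioner $\Prec$ such that
\begin{equation}\label{eq:intro}
\kappa(\PMP)\le 1+\delta,\qquad
\text{cost of applying }\Prec^{-1}\ \le\ C_1p\Ndof+C_2\Big(\frac{pm}{\delta}\Big)^{d-1}\log^{25}\frac{\theta m}{\delta}.
\end{equation}
The constant $C_1$ does not depend on the geometry, and $C_2$ depends on it only through its degree and its numbers of pieces and patches. The parameter $\theta$ compares the sizes of different pieces of a patch and accounts for NURBS denominators. It equals $1$ for polynomial patches, however degenerate they are. Nothing is assumed about the location or the type of the singularities.

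For $d=2$ and any $\alpha\in(0,1)$, \eqref{eq:intro} gives $\kappa\le1+m^{-\alpha}$ at cost $O(p\Ndof)$. The condition number then tends to $1$ under mesh refinement, under degree elevation, and under any combination of the two. For $d=3$ it gives $\kappa\le1+(p/m)^{\alpha/2}$, at cost $O(p\Ndof)$ if $p\le m^\beta$ with $\beta<1$, and at cost $O(p\Ndof\log^{25}(p+1))$ in general. The counts refer to exact arithmetic and exclude the setup, which is heavier than that of \cite{LST}. We have not optimized the power of the logarithm, and we report no numerical tests.

The preconditioner is defined in a basis that is orthonormal in the interior of each parametric patch. Where the Jacobian varies slowly, $\M$ is almost diagonal in this basis. The remaining unknowns lie in a thin region, and we eliminate them by nested dissection \cite{George,GT}. The difficulty is the degree. With smooth B-splines a separator is $p$ unknowns thick, which makes direct solvers expensive \cite{CPPC}, and the same holds for the orthonormal splinets of \cite{LNP}. Lowering the continuity along the separators \cite{Garcia} would change the space. We therefore construct an orthonormal basis of the original space whose separators have polylogarithmic thickness, up to tails that are negligible even where the Jacobian vanishes.

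Section~\ref{sec:prelim} fixes the notation and the assumptions, and Section~\ref{sec:basis} constructs the univariate basis. In Section~\ref{sec:prec} we define the preconditioner and bound the condition number. Its cost is analysed in Section~\ref{sec:cost}, and Section~\ref{sec:concl} draws conclusions.

\section{Preliminaries}\label{sec:prelim}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the unweighted $L^2$ product and norm, $\|\cdot\|_A$ for the norm of $L^2(A)$, and $\one_A$ for multiplication by the indicator function of $A$. For an operator, $\|\cdot\|$ is the operator norm. A box is a product of intervals.

\subsection{B-splines}

Let $p\ge1$ and $m\ge3$. Let $\Xi=\{\xi_1,\dots,\xi_{m+p+1}\}$ be an open knot vector on $[0,1]$ with interior multiplicities at most $p$. We denote by $b_1,\dots,b_m$ its B-splines of degree $p$, normalized to sum to one and extended by zero to $\R$. We set
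\[
k:=p+1\le m,\qquad \tau:=k/m .
\]

\begin{ass}\label{ass:knots}
There is $\gamma\ge1$, independent of $p$ and $m$, such that for every knot vector:
\begin{enumerate}
\item[(a)] the support of each B-spline has length at most $H:=\gamma\tau$;
\item[(b)] each interval of length $\tau$ contains at most $\gamma k$ knots, counted with multiplicity;
\item[(c)] distinct knots are at distance at least $1/(\gamma m)$.
\end{enumerate}
\end{ass}

This holds on quasi-uniform meshes whose interior knots have a common multiplicity $\mu\in\{1,\dots,p\}$, except for a fixed number of knots of higher multiplicity, such as those of the geometry. Indeed, $m$ is then comparable to $k+\mu/h$. In particular, splines of maximal regularity are covered for all $p$ and $h$.

We recall two classical facts, see \cite{deBoor}. First, if $b$ is the B-spline with knots $t_0\le\dots\le t_k$, $t_0<t_k$, then $0\le b\le1$, and the divided difference of $W\in H^k_{\rm loc}(\R)$ is
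\begin{equation}\label{eq:peano}
[t_0,\dots,t_k]W=\frac{1}{(k-1)!\,(t_k-t_0)}\int b\,W^{(k)} .
\end{equation}
The second is the Curry--Schoenberg theorem. The $n$ B-splines of a sequence $t_1\le\dots\le t_{n+k}$ span the piecewise polynomials of degree less than $k$, with these breakpoints, that vanish outside $[t_1,t_{n+k}]$ and are of class $C^{k-1-\mu}$ at each point occurring $\mu$ times in the sequence.

Moreover, a Legendre expansion on each knot span and Assumption~\ref{ass:knots}(c) give, for every spline $u$,
\begin{equation}\label{eq:nik}
\|u\|_{L^\infty}^2\le \gamma mk^2\|u\|^2\le\gamma m^3\|u\|^2 .
\end{equation}
For tensor-product splines in $d$ variables the same bound holds with the factor $(\gamma m^3)^d$.

\subsection{Isogeometric spaces on a multipatch domain}

Let $d\in\{2,3\}$. The domain is the union of $\Npatch$ patches, each the image of $[0,1]^d$ under a map $\boldsymbol F$. Each patch carries a tensor-product spline space. As in \cite{LST}, $p$ and $m$ are the same for all knot vectors. By a \emph{face} we mean any of the $3^d$ faces of $[0,1]^d$, from the vertices to the cube itself.

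\begin{ass}\label{ass:conf}
The parametric patches are glued along whole faces of dimension less than $d$, by isometries that match the knots and their multiplicities. The gluing does not identify two points of the same parametric patch.
\end{ass}

The space $V_h$ consists of the tuples of splines, one for each patch, that agree at glued points. A map $\boldsymbol F$ may collapse a face, and no additional constraint is imposed in that case. Let $B_1,\dots,B_{\Ndof}$ be the usual basis of $V_h$, obtained by joining matching B-splines. Note that $\Npatch m^d\le3^d\Ndof$. The mass matrix is
\begin{equation}\label{eq:mass}
[\M]_{i,j}=\sum_{\text{patches}}\int_{[0,1]^d}\omega\,B_iB_j ,
\end{equation}
where the weight $\omega\ge0$ depends on the patch. On a given patch we write $\|u\|_\omega:=\|\omega^{1/2}u\|$.

\begin{ass}\label{ass:geo}
Each parametric patch is partitioned into at most $n_G$ boxes $G$, and $\omega^2=f_G/g_G$ on $G$. Here $f_G$ and $g_G$ are polynomials of total degree at most $q$, with $q\ge1$, $f_G\not\equiv0$, and $g_G>0$ on $\overline G$.
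\end{ass}

This covers $\omega=|\det D\boldsymbol F|$ for spline and NURBS maps, and $\omega=\det(D\boldsymbol F^TD\boldsymbol F)^{1/2}$ for surfaces in $\R^3$, as soon as $\omega>0$ almost everywhere. The denominator of a NURBS basis can be absorbed in $\omega$. We define
\[
\theta:=\max_{\text{patches}}\ \max_G\ \|\omega\|^2_{L^\infty([0,1]^d)}\,\frac{\sup_G g_G}{\sup_G f_G}\ \ge 1 .
\]
This quantity involves no lower bound on $\omega$. If each $\boldsymbol F$ is a polynomial, then $\theta=1$.

Throughout, $C$ and $c$ are positive constants that depend only on $\gamma$, $q$, $n_G$ and $\Npatch$. In Section~\ref{sec:basis} they depend only on $\gamma$.

We use the Remez inequality of Brudnyi and Ganzburg \cite{BG} in the following form. If $f\not\equiv0$ is a polynomial of total degree at most $q$, $G$ is a box and $s>0$, then
\begin{equation}\label{eq:remez}
\big|\{x\in G:\ |f(x)|\le s^q\sup\nolimits_G|f|\}\big|\le4ds\,|G| .
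\end{equation}

\begin{lem}\label{lem:contrast}
Let $\chi:=2\theta\,\big(8d(\gamma m^3)^d\big)^q$. Under Assumptions~\ref{ass:knots} and~\ref{ass:geo}, every spline $u$ on a patch satisfies
$\|\omega\|_{L^\infty}\|u\|^2\le\chi\|u\|_\omega^2$.
\end{lem}

\begin{proof}
Apply \eqref{eq:remez} to each $f_G$ with $1/s=8d(\gamma m^3)^d$. The exceptional sets have total measure at most $4ds$, so by \eqref{eq:nik} they carry at most half of $\|u\|^2$. Outside them,
$\omega/\|\omega\|_{L^\infty}\ge(s^q/\theta)^{1/2}\ge s^q/\theta$.
\end{proof}

Thus we may neglect errors that are smaller than a suitable negative power of $m$, whatever the singularities are.

\section{A localized univariate basis}\label{sec:basis}

In this section we fix a knot vector satisfying Assumption~\ref{ass:knots} and a tolerance $0<\varepsilon\le1/m$, and we set $\Lambda:=\log(1/\varepsilon)\ge\log m>1$. Let
\[
\Sp_0:=\mathrm{span}\{b_2,\dots,b_{m-1}\}\subset H^1(\R).
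\]
For a closed interval $J\subset\R$, let $\Sp(J)$ be the span of those among $b_2,\dots,b_{m-1}$ that are supported in $J$. The orthogonal projector of $L^2(\R)$ onto a subspace $E$ is $\Pi_E$, and we abbreviate $\Pi_J:=\Pi_{\Sp(J)}$.

\subsection{Splitting and decay}

Exponential decay of spline projectors is known with constants that depend on the degree, see \cite{PS}. We need to control this dependence, and begin by cutting a spline in two.

\begin{lem}\label{lem:split}
Let $\ell:=48H(1+\log(24k))$. For every $t\in\R$ and $u\in\Sp_0$ there is $u_L\in\Sp((-\infty,t+\ell])$ such that
\[
u-u_L\in\Sp([t-\ell,\infty)),\qquad \|u_L\|\le19\,\|u\|_{(-\infty,t+\ell)} .
\]
\end{lem}

\begin{proof}
If $t-\ell\le0$ take $u_L=0$, and if $t+\ell\ge1$ take $u_L=u$. Otherwise $J:=[t-\ell,t+\ell]\subset(0,1)$. Put $\varrho:=48H$ and $a:=\varrho\log(24k)$, so that $\ell=a+\varrho$.

Write $u=u_-+u_0+u_+$, where $u_0\in\Sp(J)$, and $u_-$, $u_+$ collect the B-splines whose support leaves $J$ on the left and on the right. Then $u_-$ vanishes for $x>t-a$ and $u_+$ vanishes for $x<t+a$. The function $u_L:=w:=u_--\Pi_Ju_-$ satisfies the two required inclusions. We will find $\widetilde w$ such that
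\begin{equation}\label{eq:wt}
\widetilde w=w\ \text{ for }x<t-a,\qquad \widetilde w=0\ \text{ for }x>t+a,\qquad \widetilde w\perp\Sp(J),\qquad\|\widetilde w\|\le19\|w\| .
\end{equation}
The estimate then follows from $\|w\|^2=(u_-,w)=(u,\widetilde w)$.

\emph{Step 1: a primitive with many zeros.} Let $W^{(k)}=w$, with the polynomial part of $W$ chosen so that $W$ vanishes at the first $k$ knots in $J$. Since $w\perp\Sp(J)$, by \eqref{eq:peano} all divided differences of $W$ on $k+1$ consecutive knots in $J$ are zero. By Newton's formula, $W$ vanishes at all knots in $J$, with their multiplicities.

By Assumption~\ref{ass:knots}(a), a closed interval $I\subset J$ of length $H$ contains $k$ knots $t_1,\dots,t_k$. For $x\in I$ we have $W(x)=\prod_l(x-t_l)\cdot[t_1,\dots,t_k,x]W$, so \eqref{eq:peano} gives
\[
\|W\|_I\le \frac{H^k}{(k-1)!}\|w\|_I\le\Big(\frac{6H}{k}\Big)^k\|w\|_I .
\]
Cover $J$ by such intervals, with overlap at most two. With $\lambda:=12H/k$ we obtain $\|W\|_J\le\sqrt2\,(\lambda/2)^k\|w\|$.

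\emph{Step 2: intermediate derivatives.} We use the flat polynomial familiar from wavelet filters \cite{Daub}. Let
\[
\sigma(\zeta):=\Big(\frac{\sin\lambda\zeta}{\lambda\zeta}\Big)^2,\qquad
\mu(\zeta):=\sum_{i=k}^{2k-1}\binom{2k-1}{i}\sigma(\zeta)^i(1-\sigma(\zeta))^{2k-1-i}.
\]
For real $\zeta$ we have $0\le\mu\le1$ and
\[
\mu\le(4\sigma)^k\le\big(2/(\lambda\zeta)\big)^{2k},\qquad 1-\mu\le(4(1-\sigma))^k\le(2\lambda\zeta)^{2k}.
\]
Hence, for $0\le j\le k$, the functions $(\mathrm i\zeta)^{k-j}\mu$ and $(1-\mu)/(\mathrm i\zeta)^{j}$ are bounded on $\R$ by $(2/\lambda)^{k-j}$ and $(2\lambda)^j$. They are entire of exponential type at most $4k\lambda=\varrho$. By the Paley--Wiener theorem, they are the Fourier transforms of distributions $K_j$ and $K_j'$ supported in $[-\varrho,\varrho]$. We have $W^{(k-j)}=K_j*W+K_j'*w$, and on $(t-a,t+a)$ the first term involves only $W|_J$. Plancherel's theorem and Step~1 give
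\begin{equation}\label{eq:interm}
\|W^{(k-j)}\|_{(t-a,t+a)}\le3(2\lambda)^j\|w\| .
\end{equation}

\emph{Step 3: an analytic cut-off.} On the strip $|\mathrm{Im}\,z|\le\varrho$, the function $g(z):=\tanh^{2k}(\pi z/(4\varrho))$ satisfies
\[
|g|\le1,\qquad |1-g(z)|\le k\,|\cosh(\pi z/(4\varrho))|^{-2}\le4k\,e^{-\pi|\mathrm{Re}\,z|/(2\varrho)} .
\]
So $\psi:=g/(2-g)$ has $|\psi|\le1$ and $\mathrm{Re}\,\psi\ge-1/3$, and $|1-\psi|\le2|1-g|\le1/3$ when $|\mathrm{Re}\,z|\ge a$. Define
\[
f(z):=\frac{\psi(z-t-a)}{\psi(z-t-a)+\psi(z-t+a)} .
\]
At each point of the strip, one of the two terms in the denominator is within $1/3$ of $1$. The denominator therefore has real part at least $1/3$, and $|f|\le3$. By Cauchy's estimate, $|f^{(j)}|\le3\,j!\,\varrho^{-j}$ on $\R$. Moreover, $1-f$ has a zero of order $2k$ at $t-a$, and $f$ has one at $t+a$.

Let $\widetilde W$ equal $W$ for $x<t-a$, $fW$ on $[t-a,t+a]$, and $0$ for $x>t+a$. Then $\widetilde W\in H^k_{\rm loc}(\R)$ vanishes at the knots in $J$, with their multiplicities. By \eqref{eq:peano}, $\widetilde w:=\widetilde W^{(k)}$ is orthogonal to $\Sp(J)$. Leibniz' rule and \eqref{eq:interm} give
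\[
\|\widetilde w\|_{(t-a,t+a)}\le9\sum_{j\ge0}(2k\lambda/\varrho)^j\,\|w\|=18\|w\| ,
\]
which proves \eqref{eq:wt}.
\end{proof}

Set $s_j:=j\tau$ and
\[
E_j:=\Sp((-\infty,s_j])\ominus\Sp((-\infty,s_{j-1}]),\qquad j=1,\dots,\lceil1/\tau\rceil ,
\]
where $\ominus$ denotes the orthogonal complement. Then $\Sp_0$ is the orthogonal sum of the $E_j$, and $\dim E_j\le\gamma k$ by Assumption~\ref{ass:knots}(b).

\begin{lem}\label{lem:decay}
There is a length $D$, depending only on $\gamma,p,m,\varepsilon$, such that $\tau+H\le D\le C\tau\Lambda^2$ and, for all $j$,
\[
\big\|\Pi_{E_j}-\big(\Pi_{[s_j-D,\,s_j]}-\Pi_{[s_j-D,\,s_{j-1}]}\big)\big\|\le\varepsilon .
\]
\end{lem}

\begin{proof}
Let $v\in E_j$ and $e(t):=\|v\|^2_{(-\infty,t)}$. If $t+\ell\le s_{j-1}$, the function $v_L$ of Lemma~\ref{lem:split} is orthogonal to $v$. It equals $v$ for $x<t-\ell$, so
\[
e(t-\ell)=-\int_{t-\ell}^{t+\ell}v\,v_L\le19\,\big(e(t+\ell)-e(t-\ell)\big)^{1/2}e(t+\ell)^{1/2}.
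\]
Thus $e(t-\ell)\le\vartheta\,e(t+\ell)$ with an absolute constant $\vartheta<1$. Choose an integer $n\le C\Lambda$ with $38\vartheta^{n/2}\le\varepsilon$, and let $D:=\tau+2(n+1)\ell$. Since $H\le\ell\le C\tau\Lambda$, this $D$ has the stated size.

Now split $v$ at $t=s_j-D+\ell$. We obtain $\|v_L\|\le\varepsilon\|v\|/2$ and $v-v_L\in\Sp([s_j-D,s_j])$. Since $v\perp\Sp([s_j-D,s_{j-1}])$, the projection of $v-v_L$ onto the latter space has norm at most $\|v_L\|$. Hence $v$ is within $\varepsilon\|v\|$ of
\[
E':=\Sp([s_j-D,s_j])\ominus\Sp([s_j-D,s_{j-1}]).
\]
Because $D\ge\tau+H$, we have $\dim E'=\dim E_j$. For subspaces of equal finite dimension, this one-sided bound implies $\|\Pi_{E_j}-\Pi_{E'}\|\le\varepsilon$.
\end{proof}

\subsection{The numerical rank of a cut}

The block $\one_{(t,\infty)}\Pi_J\one_{(-\infty,t)}$ measures how strongly the two sides of a point $t$ are coupled. Its exact rank may be of order $p$. We show that its numerical rank is polylogarithmic, in analogy with the theorem of Landau and Widom \cite{LW} for band-limited functions.

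The main step is that differentiation almost preserves $\Sp(J)$, apart from a few directions. To see this we turn splines into rational functions, by the Paley--Wiener isometry onto a weighted Bergman space (see \cite{DGM}). We then compress clusters of poles, in the spirit of the fast multipole method \cite{GR}.

\begin{lem}\label{lem:diff}
Let $|J|\le D$, and let $s$ be an integer with $3\le s\le k$. There is a subspace of $\Sp(J)$ of codimension at most $Cs\Lambda^3$ on which
\[
\|u'-\Pi_Ju'\|\le12\,m\,2^{-s}\|u'\| .
\]
\end{lem}

\begin{proof}
We may assume $n:=\dim\Sp(J)\ge1$. Let $t_1\le\dots\le t_{n+k}$ be the knots of the B-splines in $\Sp(J)$. Then $n+k\le2m$, and $n+k\le Ck\Lambda^2$ by Assumption~\ref{ass:knots}(b).

\emph{Step 1: splines as rational functions.} To $u\in L^2(\R)$ we associate
\[
U(z):=\int_\R\frac{u(t)}{(z-t)^{k+1}}\,dt,\qquad z=x+\mathrm iy,\quad y\ne0 .
\]
The Fourier transform of $U(\cdot+\mathrm iy)$ vanishes for $\zeta y<0$, and has modulus $(2\pi/k!)\,|\zeta|^ke^{-\zeta y}|\widehat u(\zeta)|$ for $\zeta y>0$. Apply Plancherel's theorem and the formula $\int_0^\infty y^{2i-1}e^{-2|\zeta|y}dy=(2i-1)!\,(2|\zeta|)^{-2i}$, with $i=k$ and $i=k-1$. For a suitable $c_k>0$, the norm $\|U\|_*^2:=c_k\iint|U|^2|y|^{2k-1}dx\,dy$ then satisfies
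\begin{equation}\label{eq:bergman}
\|U\|_*=\|u\|,\qquad \|U/y\|_*^2=\frac{4}{(2k-1)(2k-2)}\|u'\|^2\le\|u'\|^2 ,
\end{equation}
the second identity for $u\in H^1(\R)$. In that case the transform of $u'$ is $U'$.

By \eqref{eq:peano} with $W(t)=1/(z-t)$, the transform of the B-spline with knots $t_i,\dots,t_{i+k}$ is a real multiple of $\prod_{l=i}^{i+k}(z-t_l)^{-1}$. Let $Y(z):=\prod_{l=1}^{n+k}(z-t_l)$. Counting dimensions, the transforms of the elements of $\Sp(J)$ are exactly the functions $U=P/Y$, where $P$ is a real polynomial of degree less than $n$. For these,
\[
U'=\frac{P'}{Y}-\Sigma\,U,\qquad \Sigma(z):=\sum_{l=1}^{n+k}\frac1{z-t_l} .
\]
Let $\widetilde\Sigma$ be a real rational function that vanishes at infinity. If its denominator divides $P$, then $P'/Y-\widetilde\Sigma U$ is the transform of an element of $\Sp(J)$, and so
\begin{equation}\label{eq:sigma}
\|u'-\Pi_Ju'\|\le\|(\Sigma-\widetilde\Sigma)U\|_* .
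\end{equation}
Divisibility imposes at most as many linear conditions as $\widetilde\Sigma$ has poles.

\emph{Step 2: $U$ is small near the real axis where there are few knots.} We claim that there is an absolute constant $K\ge2$ with the following property. If $x_0\in\R$ and $(x_0-K\rho,x_0+K\rho)$ contains at most $k/2$ of the $t_l$, then every $U=P/Y$ satisfies
\begin{equation}\label{eq:small}
\big\|\one_{\{|z-x_0|<\rho\}}U/y\big\|_*\le2^{-k}\|U/y\|_* .
\end{equation}
After a translation and a scaling, $x_0=0$ and $K\rho=1$. Let $Y_0$ be the product of the $\nu\le k/2$ factors of $Y$ with $|t_l|<1$. On the unit disc, $g:=Y_0U$ is holomorphic and $|y|^\nu\le|Y_0|\le2^\nu$.

The mean of $\log(1/|y|)$ over a disc of radius $1/2$ is bounded above by an absolute constant. By the subharmonicity of $\log|g|$ and Jensen's inequality, there is therefore an absolute constant $A$ such that
\[
\sup_{|z|\le1/2}|g|^2\le A^k\iint_{|z|<1}|g|^2|y|^{2k-3}\le(2A)^k\iint_{|z|<1}|U|^2|y|^{2k-3}.
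\]
On the other hand, $2k-3-2\nu\ge k-3\ge0$, so
\[
\iint_{|z|<1/K}|U|^2|y|^{2k-3}\le\pi K^{-(k-1)}\sup_{|z|\le1/2}|g|^2 .
\]
For $K$ large enough, these two inequalities give \eqref{eq:small} for all $k\ge3$.

\emph{Step 3: compression of $\Sigma$.} Partition $[0,1]$ by repeated bisection. An interval $I$ with midpoint $x_I$ is not divided further if it contains at most one distinct $t_l$, or if $(x_I-K|I|,x_I+K|I|)$ contains at most $k/2$ of the $t_l$. On each level, at most $(2K+1)(n+k)/(k/2)\le C\Lambda^2$ intervals are divided. By Assumption~\ref{ass:knots}(c) there are at most $C\Lambda$ levels. Hence the final partition has at most $C\Lambda^3$ intervals.

For a final interval $I$, let $\Sigma_I$ be the sum of the $n_I$ terms of $\Sigma$ with $t_l\in I$. If $I$ contains at most one distinct knot, set $\widetilde\Sigma_I:=\Sigma_I$. Otherwise, Carath\'eodory's theorem gives a positive measure $\mu_I$ on $I$, with at most $s$ atoms, whose moments of order $0,\dots,s-1$ equal those of the counting measure of the $t_l\in I$. Set $\widetilde\Sigma_I(z):=\int(z-t)^{-1}d\mu_I(t)$. Then $|\Sigma_I-\widetilde\Sigma_I|\le2n_I/|y|$ everywhere. Expanding about $x_I$, we also get
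\[
|\Sigma_I-\widetilde\Sigma_I|\le4n_I2^{-s}/|y|\qquad\text{for }|z-x_I|\ge|I| .
\]
The function $\widetilde\Sigma:=\sum_I\widetilde\Sigma_I$ has at most $Cs\Lambda^3$ poles. By \eqref{eq:small} and \eqref{eq:bergman},
\[
\|(\Sigma-\widetilde\Sigma)U\|_*\le\sum_In_I\,(4\cdot2^{-s}+2\cdot2^{-k})\,\|U/y\|_*\le12\,m\,2^{-s}\|u'\| .
\]
We conclude by \eqref{eq:sigma}.
\end{proof}

The next proof passes from a commutator of low rank to an off-diagonal block of low rank. This is a standard device for matrices with displacement structure, see \cite{BT}.

\begin{lem}\label{lem:rank}
Let $|J|\le D$ and $t\in\R$. The operator $\one_{(t,\infty)}\Pi_J\one_{(-\infty,t)}$ is within distance $\varepsilon$ of an operator of rank at most $C\Lambda^6$.
\end{lem}

\begin{proof}
We may assume $0<t<1$. Let $\rho:=\varepsilon^5/(4\gamma)$. Choose an integer $s$ with $3\le s\le C\Lambda$ such that $\varepsilon':=12\,m\,2^{-s}$ satisfies $9m^2\varepsilon'/\rho\le\varepsilon/2$.

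At most $k$ B-splines have $t$ in the interior of their support. So $\Pi_J$ is the sum of a projector acting to the left of $t$, one acting to the right of $t$, and one of rank at most $k$. This settles the case $k<s$.

Let $k\ge s$. For $u$ in the subspace of Lemma~\ref{lem:diff}, put $v:=\Pi_Ju'$. Then $\|u'\|\le2\|v\|$, so the map $u\mapsto v$ is injective. Thus the functions $v$ obtained in this way that also satisfy $\int v=0$ form a subspace of $\Sp(J)$ of codimension at most $C\Lambda^4$.

For such a $v$, let $V(x):=\int_{-\infty}^xv$. The function $V-u$ is supported in $[0,1]$, so $\|V-u\|\le\|v-u'\|\le2\varepsilon'\|v\|$. Moreover,
\[
xv-kV\in\Sp(J)
\]
by the Curry--Schoenberg theorem. Indeed, the terms of degree $k$ cancel on each knot span, and the conditions on smoothness and support are inherited from $v$. Consequently $\|(\mathrm{Id}-\Pi_J)(xv)\|\le2k\varepsilon'\|v\|$.

The commutator $x\Pi_J-\Pi_Jx$ equals $(\mathrm{Id}-\Pi_J)x\Pi_J$ minus its adjoint. If $\Pi(x,y)$ denotes the kernel of $\Pi_J$, we have therefore shown that
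\[
(x-y)\,\Pi(x,y)=F(x,y)+E(x,y),
\]
where $F$ is a sum of at most $C\Lambda^4$ products of univariate functions, and $\|E\|_{\R^2}\le4km^{1/2}\varepsilon'\le4m^2\varepsilon'$.

Cover $(t+\rho,1]$ by at most $C\Lambda$ intervals $(t+2^j\rho,t+2^{j+1}\rho]$, with midpoints $x_j$. For $x$ in the $j$-th interval and $y<t$, set
\[
Q(x,y):=\sum_{i=0}^{s-1}\frac{(x_j-x)^i}{(x_j-y)^{i+1}} .
\]
Then $Q$ is a sum of at most $C\Lambda^2$ products of univariate functions. We have $|1-(x-y)Q|\le3^{-s}$, and hence $|Q|\le2/\rho$. On $(t+\rho,1)\times(0,t)$, the function
\[
\Pi-FQ=\Pi\,\big(1-(x-y)Q\big)+EQ
\]
has $L^2$ norm at most $m^{1/2}3^{-s}+8m^2\varepsilon'/\rho\le\varepsilon/2$, and the kernel $FQ$ has rank at most $C\Lambda^6$. Finally, $\|\one_{(t,t+\rho)}\Pi_J\|\le(\rho\gamma m^3)^{1/2}\le\varepsilon/2$ by \eqref{eq:nik}.
\end{proof}

\subsection{Construction of the basis}

At the end points we use the extensions of minimal $L^2$ norm, as is done for spectral elements in \cite{PW}:
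\[
\varphi_1:=b_1-\Pi_{\Sp_0}b_1,\qquad \varphi_m:=b_m-\Pi_{\Sp_0}b_m .
\]
They have norm at most $1$, and each equals $1$ at one end point and $0$ at the other.

\begin{prop}\label{prop:basis}
Under Assumption~\ref{ass:knots}, there is $\Delta\in[\tau,1]$, depending only on $\gamma,p,m,\varepsilon$, with $m\Delta\le Cp\Lambda^2$ and the following property. There are an orthonormal basis $\varphi_2,\dots,\varphi_{m-1}$ of $\Sp_0$ and closed intervals $I_1,\dots,I_m\subset[0,1]$ of length at most $\Delta$, with $I_1=[0,\Delta]$ and $I_m=[1-\Delta,1]$, such that:
\begin{enumerate}
\item[(i)] $\|\varphi_i\|_{[0,1]\setminus I_i}\le m\varepsilon$ for $i=1,\dots,m$;
\item[(ii)] each point belongs to at most $C\Lambda^{10}$ of the $I_i$, and each interval of length $\Delta$ meets at most $Cm\Delta$ of them;
\item[(iii)] the matrix of the B-spline coefficients of $\varphi_2,\dots,\varphi_{m-1}$, and its transpose, can be applied to a vector with $Cpm$ FLOPs.
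\end{enumerate}
\end{prop}

\begin{proof}
We use Lemmas~\ref{lem:decay} and~\ref{lem:rank} with the tolerance $\varepsilon_1:=c\,\varepsilon^2$, where $c$ is small. This changes $\Lambda$ by a bounded factor. Let $D$ be the corresponding length, and set $\Delta:=\min\{2D,1\}$ and $\epsilon:=72\varepsilon_1^2$. We construct a basis of each space $E=E_j$ separately.

\emph{Step 1: counting concentrated functions.} For an interval $Q$, consider the quadratic form $v\mapsto\|v\|_Q^2$ on $E$. Its eigenvalues $\lambda$ lie in $[0,1]$. Let $\mathrm{tr}(Q)$ be their sum, which is additive in $Q$, and let $n(Q)$ be the number of those that exceed $\epsilon$.

The nonzero numbers $\lambda(1-\lambda)$ are the squares of the nonzero singular values of $\one_{\R\setminus Q}\Pi_E\one_Q$. By the two lemmas, applied at both ends of $Q$, this operator is within $6\varepsilon_1$ of an operator of rank at most $C\Lambda^6$. So all but $C\Lambda^6$ eigenvalues are within $\epsilon$ of $0$ or of $1$. Since $m\epsilon\le1$, it follows that
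\begin{equation}\label{eq:count}
n(Q)\le\mathrm{tr}(Q)+r_1,\qquad r_1:=C\Lambda^6 .
\end{equation}

\emph{Step 2: bisection.} Bisect $[s_j-D,s_j]$ repeatedly, down to a depth $L\le C\Lambda$ at which $\gamma m^3|Q|\le1/2$. If $c$ is small enough, then $(L+3)\epsilon\le\varepsilon^2\le1/9$. To each interval $Q$ of depth $l$ we associate a subspace $E_Q\subset E$ such that
\begin{equation}\label{eq:ind}
\|v\|^2_{\R\setminus Q}\le(l+1)\epsilon\|v\|^2\quad\forall v\in E_Q,\qquad \dim E_Q\ge\mathrm{tr}(Q)-l\,r_1 .
\end{equation}
At depth $0$ we take $E_Q=E$, which is admissible by Lemma~\ref{lem:decay}.

Let $Q'$ and $Q''$ be the halves of $Q$, and diagonalize the form $\|v\|^2_{Q''}$ on $E_Q$. Let $E_{Q'}$ be spanned by the eigenvectors with eigenvalue at most $\epsilon$, and $E_{Q''}$ by those with eigenvalue at least $1-(l+2)\epsilon$. These two spaces are orthogonal and satisfy the first condition in \eqref{eq:ind}.

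On a subspace of $E_Q$ of codimension at most $n(Q'')$ we have $\|v\|^2_{Q''}\le\epsilon\|v\|^2$. On a subspace of codimension at most $n(Q')$ we have $\|v\|^2_{Q'}\le\epsilon\|v\|^2$, and hence $\|v\|^2_{Q''}\ge(1-(l+2)\epsilon)\|v\|^2$. The Courant--Fischer theorem gives
\[
\dim E_{Q'}\ge\dim E_Q-n(Q''),\qquad \dim E_{Q''}\ge\dim E_Q-n(Q') .
\]
Together with \eqref{eq:count}, this proves the second condition in \eqref{eq:ind}. It also shows that
\[
\dim\big(E_Q\ominus(E_{Q'}\oplus E_{Q''})\big)\le n(Q')+n(Q'')-\dim E_Q\le(l+2)r_1 .
\]
We choose an orthonormal basis of this last space and give each of its elements the interval $\overline Q\cap[0,1]$. At depth $L$, \eqref{eq:nik} and \eqref{eq:ind} force $E_Q=\{0\}$. We have thus obtained an orthonormal basis of $E$.

\emph{Step 3: verification.} By \eqref{eq:ind}, $\|\varphi_i\|_{[0,1]\setminus I_i}\le\varepsilon$ for $2\le i\le m-1$. In the expansion $\varphi_1=b_1-\sum_{i=2}^{m-1}(b_1,\varphi_i)\varphi_i$, the support of $b_1$ lies in $I_1$. Each $I_i$ is either contained in $I_1$ or disjoint from that support. In both cases the $i$-th term has norm at most $\varepsilon$ outside $I_1$. The same argument applies to $\varphi_m$, and (i) follows.

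For each $j$, a point belongs to at most $\sum_{l<L}2(l+2)r_1\le C\Lambda^8$ of the intervals, and at most $D/\tau+1\le C\Lambda^2$ values of $j$ contribute. An interval of length $\Delta$ meets intervals of at most $C\Delta/\tau$ spaces $E_j$, each of dimension at most $\gamma k$. This proves (ii).

Let $\mathbf L$ be the Cholesky factor of the Gram matrix of $b_2,\dots,b_{m-1}$. It has bandwidth $p$. The columns of $\mathbf L^{-T}$ represent the Gram--Schmidt basis, and consecutive groups of them span the $E_j$. So the matrix in (iii) is $\mathbf L^{-T}\mathbf O$, where $\mathbf O$ is orthogonal and block diagonal, with blocks of order at most $\gamma k$.
\end{proof}

\section{Mass preconditioner on a multipatch domain}\label{sec:prec}

Given $\delta\in(0,1]$, we set
\begin{equation}\label{eq:param}
\eta:=\frac{\delta}{100},\qquad \varepsilon:=\frac{c_0\,\delta}{m^{17}\chi},\qquad \Lambda=\log\frac1\varepsilon\le C\log\frac{\theta m}{\delta},
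\end{equation}
where $\chi$ is defined in Lemma~\ref{lem:contrast} and $c_0=c_0(\gamma)\le1$ is fixed below. We apply Proposition~\ref{prop:basis} to all knot vectors. The length $\Delta$ is the same for all of them.

\subsection{Change of basis}

For a face $e$ of a parametric patch, let $\Sp_e$ be the span of the following tensor products. They have a factor from $\Sp_0$ in each direction tangential to $e$. In each normal direction they have the factor $\varphi_1$ or $\varphi_m$, according to whether that coordinate equals $0$ or $1$ on $e$. The spline space of the patch is the direct sum of the $\Sp_e$. A function in $\Sp_e$ is determined by its trace on $e$, and it vanishes on the faces that do not contain $e$.

Restricting this decomposition to a face gives the analogous decomposition of the spline space of that face. The latter depends only on the knots, so it is preserved by the isometries of Assumption~\ref{ass:conf}. Hence a tuple of splines belongs to $V_h$ if and only if, for any two glued faces, the corresponding components have the same trace on them.

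For each class of glued faces we choose one patch that contains it, and call it the \emph{owner}. On the owner, $\Sp_e$ has a basis of products $\varphi_{i_1}\otimes\dots\otimes\varphi_{i_d}$. We continue each of them to the other patches of the class, as the element of the corresponding space $\Sp_e$ with the same trace, and by zero to all remaining patches. This gives a basis $\Phi_1,\dots,\Phi_{\Ndof}$ of $V_h$. Let $\T$ be the matrix whose columns are its coefficient vectors with respect to $B_1,\dots,B_{\Ndof}$.

On its owner, we associate to $\Phi_i=\varphi_{i_1}\otimes\dots\otimes\varphi_{i_d}$ the box $R_i:=I_{i_1}\times\dots\times I_{i_d}$. On any other patch where $\Phi_i\neq0$, it is again a tensor product, and its box is the image of $R_i$ under a symmetry of the cube that extends the gluing. On each patch, $\|\Phi_i\|\le1$ and
\begin{equation}\label{eq:tail}
\text{the norm of $\Phi_i$ outside its box is at most } dm\varepsilon .
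\end{equation}
When $e$ is the cube itself, we call $\Phi_i$ \emph{interior}. An interior function has norm $1$ and is orthogonal to all other basis functions.

\subsection{The preconditioner}

Cover each parametric patch by a grid of closed cubes $Z$ of side $\Delta$, called \emph{cells}. Let $Z^*$ be the cube of side $3\Delta$ concentric with $Z$. We say that $Z$ is \emph{good} if $Z^*$ lies in the interior of one of the boxes $G$ of Assumption~\ref{ass:geo} and
\[
\sup_{Z^*}\omega\le(1+\eta)\,\omega_Z,\qquad\text{where }\ \omega_Z:=\inf_{Z^*}\omega .
\]
Otherwise $Z$ is \emph{bad}. We attach each $\Phi_i$ to one cell $Z$ of its owner that meets $R_i$, so that $R_i\subset Z^*$. The index $i$ is called good or bad according to this cell. Good indices belong to interior functions, since the boxes of all other functions touch the boundary of the patch.

Let $\K$ be the symmetric matrix with the following entries:
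\begin{itemize}
\item if $i$ is attached to the good cell $Z$, then $[\K]_{i,i}:=\omega_Z$;
\item if $i$ and $j$ are both bad, then $[\K]_{i,j}$ is the sum of $\int\omega\,\Phi_i\Phi_j$ over the patches on which the boxes of $\Phi_i$ and $\Phi_j$ intersect;
\item all other entries are zero.
\end{itemize}
The preconditioner is
\begin{equation}\label{eq:prec}
\Prec:=\T^{-T}\K\,\T^{-1}.
\end{equation}

\begin{thm}\label{thm:cond}
Let Assumptions~\ref{ass:knots}--\ref{ass:geo} hold and let $\delta\in(0,1]$. Then $\Prec$ is symmetric and positive definite, and
\[
\kappa(\PMP)\le1+\delta .
\]
\end{thm}

\begin{proof}
The quadratic forms of $\M$ and $\Prec$ are sums of contributions from the patches, and we compare them on one patch. Both contributions are homogeneous in $\omega$, so we may assume $\|\omega\|_{L^\infty}=1$ on this patch.

Let $u=\sum_ic_i\Phi_i$, where the sum runs over the $m^d$ basis functions that are nonzero on the patch. If $\Phi_i$ belongs to the face $e$, then $c_i$ is the $L^2(e)$ product of the traces of $u$ and $\Phi_i$, or the value of $u$ if $e$ is a vertex. Hence $|c_i|\le\|u\|_{L^\infty}$. With $A:=\|u\|_\omega$, inequality \eqref{eq:nik} and Lemma~\ref{lem:contrast} give
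\begin{equation}\label{eq:coef}
\sum_i|c_i|\le\gamma^{3/2}m^8\chi^{1/2}A .
\end{equation}

Write $u=u_b+\sum_Zu_Z$, where $u_b$ collects the bad indices and $u_Z$ those attached to the good cell $Z$. Set
\[
B^2:=\|u_b\|_\omega^2+\sum_Z\omega_Z\|u_Z\|^2,\qquad v:=u+u_b .
\]
Then $\|v\|_\omega\le A+B$. By orthogonality $(u_Z,v)=\|u_Z\|^2$, and therefore
\[
A^2-B^2=\sum_Z\int(\omega-\omega_Z)\,u_Z\,v .
\]
On $Z^*$ we have $0\le\omega-\omega_Z\le\eta(\omega_Z\,\omega)^{1/2}$. Almost every point lies in at most $3^d$ of the cubes $Z^*$. By the Cauchy--Schwarz inequality, the integrals over these cubes contribute at most
\[
\eta\sum_Z\omega_Z^{1/2}\|u_Z\|\,\|\omega^{1/2}v\|_{Z^*}\le6\eta B(A+B).
\]
Outside $Z^*$ we use $|\omega-\omega_Z|\le1$. By \eqref{eq:tail}, \eqref{eq:coef} and Lemma~\ref{lem:contrast}, the remaining integrals contribute at most
\[
dm\varepsilon\sum_i|c_i|\,\|v\|\le3\gamma^{3/2}m^9\chi\,\varepsilon\,A(A+B).
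\]
Dividing by $A+B$, we obtain
\begin{equation}\label{eq:AB}
|A-B|\le6\eta B+3\gamma^{3/2}m^9\chi\,\varepsilon\,A .
\end{equation}

Let $\mathcal B$ be the contribution of the patch to the form of $\Prec$. It differs from $B^2$ only by the terms $c_ic_j\int\omega\Phi_i\Phi_j$ with bad indices and disjoint boxes. By \eqref{eq:tail}, each such integral has modulus at most $2dm\varepsilon$. So \eqref{eq:coef} gives
\[
|\mathcal B-B^2|\le6\gamma^3m^{17}\chi\,\varepsilon\,A^2 .
\]
Take $c_0:=1/(600\gamma^3)$ in \eqref{eq:param}. Then $|A-B|\le\delta(6B+A)/100$ by \eqref{eq:AB}, and $|\mathcal B-B^2|\le\delta A^2/100$. These bounds imply $|\mathcal B-A^2|\le\delta A^2/3$.

Summing over the patches, we get $(1-\delta/3)\M\le\Prec\le(1+\delta/3)\M$ as quadratic forms. The claim follows from $(1+\delta/3)/(1-\delta/3)\le1+\delta$.
\end{proof}

\section{Preconditioner application and cost}\label{sec:cost}

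The matrix $\K$ is diagonal on the good indices. We denote by $\K_b$ its block on the bad ones. A system with $\Prec$ is solved by Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{Solution of $\Prec\boldsymbol y=\boldsymbol z$}\label{alg}
\begin{algorithmic}[1]
\State Setup, performed once: compute the univariate bases, $\K$, and the Cholesky factor of $\K_b$.
\State Compute $\widetilde{\boldsymbol z}=\T^T\boldsymbol z$.
\State Solve $\K\widetilde{\boldsymbol y}=\widetilde{\boldsymbol z}$, by a diagonal scaling and two sparse triangular solves.
\State Compute $\boldsymbol y=\T\widetilde{\boldsymbol y}$.
\end{algorithmic}
\end{algorithm}

To bound the cost of Step 3, we first show that at every scale the bad cells are at most $C/\eta$ times as many as the cells along a hyperplane.

\begin{lem}\label{lem:bad}
Let $Q$ be a cube of side $\lambda\ge\Delta$. On each patch, the number of bad cells $Z$ such that $Z^*$ meets $Q$ is at most $C\eta^{-1}(\lambda/\Delta)^{d-1}$.
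\end{lem}

\begin{proof}
At most $C(\lambda/\Delta)^{d-1}$ of these cubes $Z^*$ meet the boundary of a box $G$. For any other bad cell, $Z^*$ lies in a box $G$, and one of the polynomials $f\in\{f_G,g_G\}$ satisfies $\sup_{Z^*}f>(1+\eta/3)\inf_{Z^*}f$. Then, for some direction $j$,
\[
\sup_{Z^*}|\partial_jf|\ge\frac{\eta}{12d\Delta}\sup_{Z^*}f .
\]
By \eqref{eq:remez} applied to $\partial_jf$, at least half of $Z^*$ is contained in the set
\[
X_{f,j}:=\{x:\ |\partial_jf(x)|\ge c\,\eta\,\Delta^{-1}|f(x)|\}.
\]
On almost every line in direction $j$, the polynomial $f$ is not identically zero. There $\partial_jf/f=\sum_l(x_j-z_l)^{-1}$, with at most $q$ complex roots $z_l$. Each point of $X_{f,j}$ on the line is within $q\Delta/(c\eta)$ of a root. So the line meets $X_{f,j}$ in a set of length at most $C\Delta/\eta$.

It follows that $X_{f,j}$ has measure at most $C\lambda^{d-1}\Delta/\eta$ in the cube of side $7\lambda$ concentric with $Q$. This cube contains all the $Z^*$ under consideration. They have bounded overlap, and there are at most $2dn_G$ pairs $(f,j)$.
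\end{proof}

In particular, the total number of bad cells satisfies
\begin{equation}\label{eq:nbad}
\Nbad\le C\eta^{-1}\Delta^{1-d}.
\end{equation}

\begin{lem}\label{lem:nd}
There is an ordering of the bad indices for which the Cholesky factor of $\K_b$ has at most $C\Lambda^{25}(pm/\delta)^{d-1}$ nonzero entries.
\end{lem}

\begin{proof}
Set $n_0:=m\Delta\le Cp\Lambda^2$ and $r:=\min\{\Lambda^{10},n_0\}$. We use nested dissection, and sum the fill level by level as in \cite{GT}. Diameters are taken in the maximum norm.

\paragraph{Part I: A common chart.} For $x\in[0,1]^d$, let $\Psi(x)$ be the increasing rearrangement of the numbers $\min\{x_j,1-x_j\}$. The map $\Psi$ is $1$-Lipschitz and invariant under the symmetries of the cube. Moreover, $\Psi(x)$ is the image of $x$ under one of these symmetries. Thus the boxes of $\Phi_i$ on all patches have the same image $\widetilde R_i:=\Psi(R_i)$, which is connected and has diameter at most $\Delta$. If $[\K_b]_{i,j}\ne0$, then $\widetilde R_i$ meets $\widetilde R_j$. For a cell we put $\widetilde Z:=\Psi(Z^*\cap[0,1]^d)$.

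Let $\mathcal I$ be the list, with repetitions, of the intervals $I_i$ of all knot vectors and of their reflections about $1/2$. Let $\nu(A)$ be the number of members of $\mathcal I$ that meet an interval $A$. By Proposition~\ref{prop:basis}(ii), $\nu(A)\le Cr$ if $A$ is a point, and $\nu(A)\le Cn_0$ if $|A|\le\Delta$. Summing over the owners and the symmetries, we get
\begin{equation}\label{eq:prod}
\#\{i:\ \widetilde R_i\text{ meets }A_1\times\dots\times A_d\}\le C\,\nu(A_1)\cdots\nu(A_d).
\end{equation}
Suppose that $i$ is attached to a given cell $Z$ and that $\widetilde R_i$ meets a given hyperplane $\{x_j=t\}$. Then one factor of $R_i$ contains $t$ or $1-t$, and the others meet the sides of $Z$. Hence the number of such indices is at most
\begin{equation}\label{eq:w}
w:=C\,r\,n_0^{d-1}.
\end{equation}

\paragraph{Part II: The ordering.} Below we define a tree of closed boxes with root $[0,1]^d$. The children of a box are obtained by cutting it with coordinate hyperplanes. A bad index $i$ descends from the root until $\widetilde R_i$ meets a cut of the current box, or until it reaches a leaf, and it is assigned to that box. The descent is well defined, because a connected set that avoids the cuts lies in one child. We number the indices of each box after those of its descendants.

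Let $s_Q$ be the number of indices assigned to $Q$. Let $\mathcal F_Q$ consist of these indices, together with the indices $j$ assigned to ancestors of $Q$ for which $\widetilde R_j$ meets $Q$. In the graph of $\K_b$, the indices of the subtree of $Q$ are adjacent only to each other and to members of $\mathcal F_Q$. An entry $(j,i)$ of the Cholesky factor, with $j>i$, can be nonzero only if $i$ is joined to $j$ by a path whose intermediate vertices precede $i$ \cite{RTL}. So the column of an index assigned to $Q$ is supported in $\mathcal F_Q$, and it suffices to bound $\sum_Qs_Q\,\#\mathcal F_Q$.

\paragraph{Part III: Boxes larger than a cell.} As long as the longest side of $Q$ exceeds $\Delta$, we cut this side once, in its middle third. We choose the cut that meets the sets $\widetilde Z$ of the fewest bad cells, and call their number $c_Q$. The sides of each box then differ by a factor of at most $3$.

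We say that $Q$ has class $j\ge0$ if its longest side lies in $(2^j\Delta,2^{j+1}\Delta]$. There are at most $C\Lambda$ classes. A child has at most $2/3$ of the volume of its parent, so a branch of the tree contains a bounded number of boxes of each class. Comparing volumes, a set of diameter at most $3\Delta$ meets at most $C$ boxes of each class.

Let $Q$ have class $j$, and let $N_Q$ be the number of bad cells such that $\widetilde Z$ meets $Q$. Lemma~\ref{lem:bad}, applied to the images of $Q$ under the symmetries, gives $N_Q\le C\eta^{-1}2^{j(d-1)}$. Moreover, the sum of the $N_Q$ over one class is at most $C\Nbad$. Averaging over the position of the cut shows that $c_Q\le C2^{-j}N_Q$.

For $d=3$ this yields $c_Q\le C\eta^{-1}2^j$. For $d=2$ the cut is a segment of length at most $2^{j+1}\Delta$, so $c_Q\le C2^j$. Since $s_Q\le wc_Q$ by \eqref{eq:w}, in both cases
\begin{equation}\label{eq:sQ}
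\max_{\text{class }j}s_Q\le Cw\,\eta^{2-d}2^j,\qquad \sum_{\text{class }j}s_Q\le Cw\,2^{-j}\Nbad .
\end{equation}
If $Q$ has class $j$, the members of $\mathcal F_Q$ are assigned to boxes of class at least $j$. Each index belongs to $\mathcal F_Q$ for at most $C$ boxes of class $j$. Therefore $\sum_{\text{class }j}\#\mathcal F_Q\le Cw2^{-j}\Nbad$. Multiplying by the first bound in \eqref{eq:sQ} and summing over $j$, we see that the boxes of this part contribute at most $C\Lambda w^2\eta^{2-d}\Nbad$.

\paragraph{Part IV: Boxes smaller than a cell.} Part III ends with boxes $Q_0$ that have disjoint interiors and sides in $[\Delta/3,\Delta]$. At most $C\Nbad$ of them are reached by an index. Each side of $Q_0$ contains at most $Cn_0$ end points of members of $\mathcal I$, counted with repetitions.

We now cut all $d$ sides at once, each at a median of the end points in its interior, or at its midpoint if there are none. We repeat this down to the first depth $L\ge0$ with $2^{-L}n_0\le r$. Note that $L\le C\Lambda$, and that $2^{-l}n_0\ge r/2$ for $l\le L$.

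Let $Q$ have depth $l\le L$ below $Q_0$, and let $A$ be one of its sides. A member of $\mathcal I$ that meets $A$ either contains an end point of $A$ or has an end point in the interior of $A$. Hence
\[
\nu(A)\le C(r+2^{-l}n_0)\le C2^{-l}n_0 .
\]
If $l<L$ and $i\in\mathcal F_Q$, then by connectedness $\widetilde R_i$ meets a cut of $Q$ or the boundary of $Q$. So \eqref{eq:prod} gives
\begin{equation}\label{eq:front}
\#\mathcal F_Q\le Cr\,(2^{-l}n_0)^{d-1}\le Cw\,2^{-l(d-1)} .
\end{equation}
For $l=L$ the same bound follows from \eqref{eq:prod} applied to $Q$ itself, because $2^{-L}n_0\le r$. Since $s_Q\le\#\mathcal F_Q$, the subtree of $Q_0$ contributes at most
\[
C\sum_{l=0}^L2^{ld}\,w^2\,2^{-2l(d-1)}\le C\Lambda w^2 .
\]

Adding Parts III and IV and using \eqref{eq:nbad}, we conclude that
\[
\sum_Qs_Q\,\#\mathcal F_Q\le C\Lambda w^2\eta^{2-d}\Nbad\le C\Lambda r^2\Big(\frac{n_0m}{\eta}\Big)^{d-1}\le C\Lambda^{25}\Big(\frac{pm}{\delta}\Big)^{d-1}. \qedhere
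\]
\end{proof}

\begin{thm}\label{thm:cost}
Let $d\in\{2,3\}$, let Assumptions~\ref{ass:knots}--\ref{ass:geo} hold and let $\delta\in(0,1]$. Steps 2--4 of Algorithm~\ref{alg} require at most
\begin{equation}\label{eq:cost}
C_1\,p\Ndof+C_2\Big(\frac{pm}{\delta}\Big)^{d-1}\log^{25}\frac{\theta m}{\delta}
\end{equation}
FLOPs. Here $C_1$ depends only on $\gamma$, and $C_2$ depends only on $\gamma$, $q$, $n_G$ and $\Npatch$.
\end{thm}

\begin{proof}
To multiply by $\T$, we first transform the coefficients of each class of faces of dimension $j$ by a Kronecker product of $j$ matrices from Proposition~\ref{prop:basis}(iii). Done one direction at a time, this costs $O(pm^j)$ FLOPs. On each patch we then take the tensor products of the $3^d$ resulting arrays with the coefficient vectors of their normal factors, and add them. This costs $O(m^d)$ FLOPs per patch and gives the B-spline coefficients. Transposing these operations, we apply $\T^T$ at a cost of the same order. The constants involved depend only on $\gamma$.

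The diagonal part of Step 3 costs at most $\Ndof$ FLOPs. The triangular solves are bounded by Lemma~\ref{lem:nd} and \eqref{eq:param}.
\end{proof}

We now choose $\delta$. In the next two statements the constants may also depend on $\theta$ and on the exponents $\alpha$ and $\beta$, but not on $p$ or $m$.

\begin{cor}\label{cor:exact}
Let Assumptions~\ref{ass:knots}--\ref{ass:geo} hold and fix $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $d=2$, the choice $\delta=m^{-\alpha}$ gives $\kappa(\PMP)\le1+m^{-\alpha}$, and one application costs at most $Cp\Ndof$ FLOPs, for all $p$ and $m$.
\item[(ii)] If $d=3$, the choice $\delta=(p/m)^{\alpha/2}$ gives $\kappa(\PMP)\le1+(p/m)^{\alpha/2}$. One application costs at most $Cp\Ndof\log^{25}(p+1)$ FLOPs for all $p$ and $m$, and at most $Cp\Ndof$ FLOPs if $p\le m^\beta$.
\end{enumerate}
In case (i), and in case (ii) with $p\le m^\beta$, the cost is at most $(C_1+o(1))\,p\Ndof$ as $m\to\infty$. Its leading term is thus independent of the geometry.
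\end{cor}

\begin{proof}
The bounds on $\kappa$ are given by Theorem~\ref{thm:cond}. In both cases $\delta\ge1/m$. The second term in \eqref{eq:cost}, divided by $p\Ndof$, is therefore at most $Cm^{\alpha-1}\log^{25}m$ in case (i), and at most $C(p/m)^{1-\alpha}\log^{25}m$ in case (ii). The first quantity tends to zero as $m\to\infty$, and so does the second if $p\le m^\beta$. In general, the second is at most $C\log^{25}(p+1)$, because $\log m=\log p+\log(m/p)$.
\end{proof}

For spline geometries the residual is as cheap as the preconditioner, so we can bound the cost of the whole iteration.

\begin{cor}\label{cor:solve}
In the setting of Corollary~\ref{cor:exact}, assume that $\omega$ is a polynomial on each box $G$, and that $p\le m^\beta$ if $d=3$. Let $s\ge1$. After the setup, the preconditioned conjugate gradient method reduces the $\M$-norm of the error by a factor $m^{-s}$ with at most $Cs\,p\Ndof$ FLOPs.
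\end{cor}

\begin{proof}
On each patch, $\omega$ is a sum of at most $n_G(q+1)^d$ products of univariate functions. The patch mass matrix is the sum of as many Kronecker products of matrices of bandwidth $p$. One iteration therefore costs at most $Cp\Ndof$ FLOPs. After $j\ge1$ iterations the error is reduced at least by the factor
\[
2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j\le2(\delta/4)^j\le\delta^j .
\]
In both cases $\delta\le m^{-\alpha(1-\beta)/2}$, so $Cs$ iterations suffice.
\end{proof}

\begin{rem}
The setup consists of univariate computations, including eigenvalue problems of order at most $\gamma(p+1)$, the formation of $\K$, and one sparse factorization. By \eqref{eq:sQ} and \eqref{eq:front}, each set $\mathcal F_Q$ has at most $Crm(n_0/\eta)^{d-2}$ elements. The factorization therefore takes at most $C\Lambda^{37}(p/\delta)^{2d-3}\Ndof$ FLOPs. For fixed $\delta$, and up to logarithms, this does not exceed the order $p^d\Ndof$ of the number of nonzero entries of $\M$. We do not claim that the setup can be done with $O(p\Ndof)$ FLOPs.
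\end{rem}

\section{Conclusions}\label{sec:concl}

Neither singular parametrizations nor patch interfaces prevent asymptotically exact preconditioning of the isogeometric mass matrix, at an application cost of the order of one Kronecker solve. For conforming patches and quasi-uniform knots, we have proved this for every degree in two dimensions, and for $p\le m^\beta$ with $\beta<1$ in three. For the remaining degrees in three dimensions, the condition number is at most $2$ and the cost bound is larger by a factor polylogarithmic in $p$. The analysis uses only that the squared Jacobian is piecewise rational, so the singularities never have to be classified.

It remains open whether that last factor can be removed, and whether the result extends to graded knots. The logarithmic factors in our estimates are large, and the practical performance of the method has to be assessed by experiments.

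\end{document}
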